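# Second-Order Epi Convergence without Mosco Convergence, Almost Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an infinite-dimensional separable Hilbert space we construct a convex $C^1$ function whose second-order difference quotients, at almost every point of every line, epi converge to a bounded coercive quadratic form, while their weak lower epi limit is identically zero. This answers a question of Noll in the negative, even if Gaussian null sets are disregarded. The gradient may have any modulus of continuity $r+\omega(r)$ with $\omega$ nondecreasing and $\omega(r)/r\to\infty$ as $r\downarrow0$, but it cannot be Lipschitz.

**Mathematics Subject Classification (2020).** 49J52, 46G05, 49J45.

**Key words:** Second-order differentiability, epi convergence, Mosco convergence, null sets, resolvent.

## 1. Introduction

Let $f$ be a continuous convex function on an infinite-dimensional separable real Hilbert space $H$. At a point $x$ of Gâteaux differentiability, a generalized second derivative of $f$ is a limit of the quotients

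$$\Delta_{f,x,t}(h)=\frac{f(x+th)-f(x)-t\langle\nabla f(x),h\rangle}{t^2}\qquad(t\to0).\tag{1.1}$$

The limit may be taken in the sense of epi convergence for the norm topology, or in the stronger sense of Mosco. Noll [12] compared the two for convex integral functionals

$$f(u)=\int_\Omega\phi(s,u(s))\,\mu(ds),\qquad u\in L^2_{\mathbb R^d},\tag{1.2}$$

of quadratic growth. He showed that they give the same bounded Hessians at $u$, provided $\phi(s,\cdot)$ is twice differentiable at $u(s)$ for almost all $s$ [12, Theorem 5.1 and Corollary 5.2]. His paper closes by asking whether this equivalence extends to wider classes of continuous convex functions.

At a single point, an elementary oscillation separates the two notions. This says little about their relative strength, since the same example belongs to two classes in which they agree almost everywhere for every nondegenerate Gaussian measure: the functionals (1.2), and the convex functions with Lipschitz gradient (see Section 3). The substantial question is whether disagreement is always exceptional.

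We show that it can be the rule. Theorem 5.1 provides a convex $C^1$ function such that, at almost every point $x$ of every line, (1.1) epi converges to $\frac12\langle A_x\cdot,\cdot\rangle$ with $A_x$ bounded and invertible. At the same points, every vector is a weak limit of vectors along which (1.1) tends to zero, for suitable steps $t\downarrow0$. Since (1.1) is nonnegative, no larger discrepancy is possible. Any concave modulus of continuity for the gradient which is weaker than Lipschitz allows this behaviour (Corollary 6.1). For the same function, the resolvent has no directional derivative at $x+\nabla f(x)$ in any nonzero direction (Corollary 6.2).

Let us place this among earlier results. Mosco second derivatives and their duality theory were studied by Kato [5], Do [4], and Borwein and Noll [3]. They exist on a dense set if infinite values are allowed [5], and Wang [15] recently proved that pointwise second-order expansions also exist densely. In the negative direction, Borwein and Noll [3, §4] showed that the points with such an expansion may be null for a prescribed finite measure; see also [9]. Matoušek and Matoušková [8] constructed an equivalent norm on $H$ which is Fréchet differentiable only on an Aronszajn null set. These examples concern the absence of classical derivatives. Our task is to keep one graphical derivative almost everywhere while destroying the other.

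The idea of using regions which come close to most points, but which lines rarely meet, goes back to the $\sigma$-porous set of Preiss and Tišer [14], whose complement is null on all lines. Here such regions come from the law of large numbers, and lines are controlled by Weyl's method for quadratic phases.

## 2. Notions of Differentiability and Null Sets

For a function $F$ differentiable at $x$ we write

$$R_F(x;k)=F(x+k)-F(x)-\langle\nabla F(x),k\rangle,$$

so that $\Delta_{F,x,t}(h)=t^{-2}R_F(x;th)$. Inequalities between symmetric operators refer to their quadratic forms.

A sequence $(F_j)$ of functions on $H$ *epi converges* to $q$, written $F_j\xrightarrow{e}q$, if the following hold for every $h\in H$.

- ($\alpha$) There are $h_j\to h$ in norm with $F_j(h_j)\to q(h)$.
- ($\beta$) Whenever $h_j\to h$ in norm, $\liminf F_j(h_j)\ge q(h)$.

It *Mosco converges*, written $F_j\xrightarrow{m}q$, if in addition ($\beta$) holds for weakly convergent sequences $h_j\rightharpoonup h$. Convergence as $t\to0$ means convergence along every null sequence of nonzero steps.

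DEFINITION 2.1. We write $x\in\mathcal E_f$ if $f$ is Gâteaux differentiable at $x$ and $\Delta_{f,x,t}\xrightarrow{e}\frac12\langle A\cdot,\cdot\rangle$ for a bounded symmetric operator $A$. We write $x\in\mathcal M_f$ if the convergence holds in the Mosco sense. □

DEFINITION 2.2. A Borel set $N\subset H$ is *null on lines* if $\{\tau\in\mathbb R:x+\tau v\in N\}$ has Lebesgue measure zero for all $x\in H$ and $v\ne0$. A set is *Gaussian null* if it is negligible for every nondegenerate Gaussian measure on $H$. □

A set which is null on lines is null in the sense of Aronszajn [1]. It is also Gaussian null, by Fubini's theorem along an eigenvector of the covariance.

## 3. Epi versus Mosco Convergence – Regular Case

We first record what follows from known results. For (1.2) we assume that $\mu$ is $\sigma$-finite, $L^2_{\mathbb R^d}$ is separable, and $\phi$ is jointly measurable and convex in its second variable, with $|\phi(s,\xi)|\le C|\xi|^2+a(s)$ for some $a\in L^1$.

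PROPOSITION 3.1. *Let $f$ be a convex function with Lipschitz gradient, or a convex integral functional as above. Then $\mathcal E_f\setminus\mathcal M_f$ is Gaussian null.*

*Proof.* A Lipschitz map $H\to H$ is norm Gâteaux differentiable outside a Gaussian null set [1, 13]; see also [10]. Let $x$ be such a point for $\nabla f$, with derivative $A$, and put $\Delta_t=\Delta_{f,x,t}$. Then $\nabla\Delta_t(h)\to Ah$ in norm and, by integration, $\Delta_t(h)\to\frac12\langle Ah,h\rangle$. The inequality $\Delta_t(k)\ge\Delta_t(h)+\langle\nabla\Delta_t(h),k-h\rangle$ now gives $x\in\mathcal M_f$.

Next consider (1.2). A nondegenerate Gaussian measure is the law of $u=u_0+\sum a_j\xi_je_j$, where $(e_j)$ is an orthonormal basis, the $a_j>0$ are square summable, and the $\xi_j$ are independent standard normal variables. For almost every $s$ we have $\sum a_j^2|e_j(s)|^2<\infty$. Moreover the vectors $e_j(s)$ span $\mathbb R^d$ for almost every $s$, because every element of $L^2_{\mathbb R^d}$ is an almost everywhere limit of linear combinations of the $e_j$. Hence $u(s)$ has a density. By the theorems of Alexandrov and Fubini, almost surely $\phi(s,\cdot)$ is twice differentiable at $u(s)$ for almost all $s$. For such $u$, the result of [12] quoted in the introduction says that $u\in\mathcal E_f$ implies $u\in\mathcal M_f$. □

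The exceptional set need not be empty, even if $f$ belongs to both classes.

EXAMPLE. Take $0\neq\psi\in C_c^\infty(1,2)$ with $|\psi''|\le\frac14$. Let $F$ be the functional (1.2) on $L^2[0,1]$ with

$$\phi(s,\xi)=\tfrac14\xi^2+\sum_{n\ge1}4^{-n}\sin(2\pi ns)\,\psi(2^n\xi).$$

The summands have disjoint supports in $\xi$, so $\phi(s,\cdot)$ is of class $C^{1,1}$ with second derivative in $[\frac14,\frac34]$. For step functions $h$, the Riemann–Lebesgue lemma gives $\Delta_{F,0,t}(h)\to\frac14\|h\|^2$. The quotients are equi-Lipschitz on bounded sets, so the convergence is uniform on compact sets, and $0\in\mathcal E_F$.

Now choose $\xi$ with $\psi'(\xi)\neq0$ and let $h_n=\xi+\theta\sin(2\pi n\,\cdot)\rightharpoonup\xi$. For small $\theta$,

$$\Delta_{F,0,2^{-n}}(h_n)=\tfrac14\xi^2+\tfrac12\theta\psi'(\xi)+O(\theta^2)$$

uniformly in $n$. A suitable sign of $\theta$ shows that $0\notin\mathcal M_F$.

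*Remark.* The example shows that the differentiability hypothesis on the integrand in [12, Theorem 5.1] has to be retained in [12, Corollary 5.2]. It also shows that a pointwise second-order expansion does not force norm Gâteaux differentiability of a Lipschitz gradient, contrary to the implication (3) $\Rightarrow$ (4) of [12, Proposition 4.1]. Sections 4–6 use neither statement.

## 4. Finite-Dimensional Preparations

The main ingredient is a periodic function $\Phi_\kappa(s,z)$ on $\mathbb R\times\mathbb R^m$ which can be subtracted from $\frac12(\kappa s^2+|z|^2)$ without losing convexity. Seen from most points, it has almost no effect in the $s$-direction. From suitable points, however, it cancels almost the whole quadratic form along a step with a $z$-component of fixed length. Later these $z$-components will form a weakly null sequence.

The *density* of a periodic set is the proportion of a period cell which it occupies. Put $\theta_\eta(\sigma)=0$ for $|\sigma|\le\eta$ and $\theta_\eta(\sigma)=\min(|\sigma|,1)$ otherwise, and let

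$$\sigma_\kappa=\frac1{18(1+\kappa)}.$$

LEMMA 4.1. *Let $0<\eta\le\frac18$ and let $K\subset(0,\infty)$ be a compact interval. There exist an integer $m\geq1$, an open set $U\subset\mathbb R\times\mathbb R^m$, and functions $\Phi_\kappa(s,z)$, jointly $C^\infty$ for $\kappa$ in a neighbourhood of $K$, with the following properties. The set $U$ and the functions $\Phi_\kappa$ are periodic under $\Gamma=4\mathbb Z\times(2\pi/\sqrt m)\mathbb Z^m$, the density of $U$ exceeds $1-3\eta$, and for $\kappa\in K$*

(1) $\nabla^2\Phi_\kappa\le\kappa\oplus I$ *everywhere.*

*Moreover, for $\kappa\in K$, $p=(s,z)\in U$ and $R=R_{\Phi_\kappa}(p;\cdot)$,*

(2) $\nabla^2\Phi_\kappa(p)=0\oplus D$ *with* $\|D\|\le\frac12$;

(3) $|R(\sigma,0)|\le\eta\sigma^2$ *for all* $\sigma$;

(4) $R(\sigma,\zeta)\le\eta\sigma^2+\frac12|\zeta|^2+\frac12\theta_\eta(\sigma)|\zeta|$ *for all* $\sigma,\zeta$;

(5) *if $-1<s<0$, there is $\zeta$ with $|\zeta|=\frac13$ and*

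$$R(\sigma_\kappa-s,\zeta)\ge\tfrac12(\kappa\sigma_\kappa^2+|\zeta|^2)-\eta.$$

*Proof.* (a) *A nonsmooth model.* Choose $K'=[\kappa_0,\kappa_1]\subset(0,\infty)$ with $K$ in its interior, and $\delta>0$ with $6\delta\le\eta^3$ and $24\delta\le\kappa_0\eta^2$. Let

$$w(z)=\frac1{2m}\sum_{i=1}^m\sin(\sqrt m\,z_i).$$

Then $|\nabla w|\le\frac12$ and $\|\nabla^2w\|\le\frac12$, so $|R_w(z;u)|\le\frac14|u|^2$. For $z$ uniformly distributed in a period cell, the law of large numbers gives $w\to0$ and $|\nabla w|^2\to\frac18$ in probability as $m\to\infty$. We may therefore fix $m$ so that the open periodic set

$$T=\{z:|w(z)|<\delta,\ |\nabla w(z)|>\tfrac13\}$$

has density greater than $1-\eta$.

Put $Z=[-2,0]+4\mathbb Z$, $b(s)=\operatorname{dist}(s,Z)\in[0,1]$ and $d(z)=\operatorname{dist}(z,T)$. For $\kappa\in K'$ define $\Psi_\kappa=\min(\varphi_1,\varphi_2,\varphi_3)$, where

$$\begin{aligned}
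\varphi_1(s,z)&=\tfrac\kappa2b(s)^2+\tfrac12d(z)^2,\\
\varphi_2(s,z)&=w(z)+2\delta,\\
\varphi_3(s,z)&=6\delta+\inf_{s'\in\mathbb R,\ z'\in T}\Big\{\tfrac\kappa2(s-s')^2+\tfrac12|z-z'|^2+b(s')\langle\nabla w(z'),z-z'\rangle\Big\}.
\end{aligned}$$

The first function produces the cancellation (5), the second hides it on $\mathbb R\times T$, and the third enforces (4).

In the infimum only points $(s',z')$ within a fixed distance of $(s,z)$ matter. Hence $\Psi$ is Lipschitz in $(\kappa,s,z)$. It is clearly $\Gamma$-periodic. Each function $\frac12(\kappa s^2+|z|^2)-\varphi_i$ is convex. For $i=2$ this follows from the bound on $\nabla^2w$. For $i=1,3$ the function is a supremum of affine functions, as in Asplund's observation on squared distances [2]. Taking the maximum, we find that

$$\tfrac12(\kappa s^2+|z|^2)-\Psi_\kappa(s,z)\quad\text{is convex.}\tag{4.1}$$

For $z'\in T$ we have $\langle\nabla w(z'),z-z'\rangle\ge w(z)-\delta-\frac14|z-z'|^2$. As $0\le b\le1$ and $|z-z'|\ge d(z)$, this gives

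$$\varphi_3(s,z)\ge5\delta+\tfrac12d(z)^2+\inf_{s'}\Big\{\tfrac\kappa2(s-s')^2+b(s')\big(w(z)-\tfrac14d(z)^2\big)\Big\}.\tag{4.2}$$

On $\mathbb R\times T$ it follows that $\varphi_3\ge4\delta$, whereas $\delta<\varphi_2<3\delta$. Consequently

$$\Psi_\kappa(s,z)=\min\{\tfrac\kappa2b(s)^2,\ w(z)+2\delta\}\in[0,3\delta]\qquad(z\in T).\tag{4.3}$$

(b) *Properties (2)–(4) for the model.* Let $U_0=\{s:\operatorname{dist}(s,2\mathbb Z)>\frac32\eta\}\times T$ and $p=(s,z)\in U_0$. In this step $R=R_{\Psi_\kappa}(p;\cdot)$. By (4.3) and the choice of $\delta$, on $[s-\eta,s+\eta]\times T$ we have $\Psi_\kappa=0$ if $s\in Z$, and $\Psi_\kappa=\varphi_2$ if $s\notin Z$. This gives (2), and $R(\sigma,0)=0$ for $|\sigma|\le\eta$. For $|\sigma|>\eta$, (4.3) gives $|R(\sigma,0)|\le3\delta\le\eta\sigma^2$. This proves (3).

If $s\notin Z$, then $\Psi_\kappa\le\varphi_2$ with equality near $p$, so $R(\sigma,\zeta)\le\frac14|\zeta|^2$. If $s\in Z$, then $R(\sigma,\zeta)=\Psi_\kappa(s+\sigma,z+\zeta)$. For $|\sigma|\le\eta$, the function $\varphi_1$ bounds this by $\frac12|\zeta|^2$. For $|\sigma|>\eta$, we use $\varphi_3$ with $(s',z')=(s+\sigma,z)$ and obtain the bound

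$$6\delta+\tfrac12|\zeta|^2+\tfrac12\min(|\sigma|,1)|\zeta|.$$

This proves (4).

(c) *The cancellation.* For $z\in T$ put $\zeta=\nabla w(z)/(3|\nabla w(z)|)$. Then

$$w(z+\zeta)\ge-\delta+\tfrac19-\tfrac1{36}=\tfrac1{12}-\delta.$$

If $z+u\in T$, then $\langle\nabla w(z),u\rangle\le2\delta+\frac14|u|^2$. Since $3|\nabla w(z)|>1$, the same bound holds for $\langle\zeta,u\rangle$, and so $|\zeta-u|^2\ge\frac19-4\delta$. Thus

$$\tfrac19-4\delta\le d(z+\zeta)^2\le\tfrac19.$$

Write $\sigma=\sigma_\kappa$ and $Q=\frac12(\kappa\sigma^2+|\zeta|^2)$. We have $b(\sigma)=\sigma$, $\kappa\sigma\le\frac1{18}$ and $Q\le\frac1{12}$. At the point $(\sigma,z+\zeta)$, therefore, $\varphi_1\ge Q-2\delta$ and $\varphi_2\ge Q$. Since $b$ is 1-Lipschitz,

$$\tfrac\kappa2(\sigma-s')^2\ge\tfrac\kappa2(\sigma-b(s'))^2\ge\tfrac\kappa2\sigma^2-\tfrac1{18}b(s').$$

Also $w-\frac14d^2\ge\frac1{18}-\delta$ at $z+\zeta$. So (4.2) gives $\varphi_3\ge Q$ at the same point. Altogether

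$$\Psi_\kappa(\sigma_\kappa,z+\zeta)\ge Q-2\delta.\tag{4.4}$$

(d) *Smoothing.* Let $\Phi$ be the convolution of $\Psi$, in all variables $(\kappa,s,z)$, with a smooth even probability density supported in a ball of small radius $\rho<\eta/2$. Let

$$U=\{s:\operatorname{dist}(s,2\mathbb Z)>2\eta\}\times\{z:\operatorname{dist}(z,\mathbb R^m\setminus T)>\rho\}.$$

For small $\rho$ its density exceeds $1-3\eta$. Property (1) follows by averaging (4.1), because the Hessian bound is affine in $\kappa$ and the kernel is even. The closed $\rho$-ball about any $p\in U$ lies in $U_0$, so (2)–(4) follow by averaging the statements in (b). Finally, if $p\in U$ and $-1<s<0$, then $\Phi_\kappa$ vanishes near $p$, whence $R(\sigma_\kappa-s,\zeta)=\Phi_\kappa(\sigma_\kappa,z+\zeta)$. As $\Phi\to\Psi$ uniformly for $\rho\to0$, and $2\delta<\eta$, (5) follows from (4.4). □

The next lemma makes all lines spend most of their time in $U$. Its essential feature is uniformity in the linear term. We write $|\cdot|$ also for Lebesgue measure.

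LEMMA 4.2. *Let $\Gamma$ be a lattice in $\mathbb R^\nu$, and let $\alpha\in\mathbb R^\nu$ be orthogonal to no nonzero vector of the dual lattice. Let $U$ be open and $\Gamma$-periodic with density greater than $1-\varepsilon$, and let $l>0$. Then there is $\lambda_0$ such that*

$$|\{\tau\in J:a+\tau a'+\lambda\tau^2\alpha\notin U\}|\le\varepsilon l$$

*for all $\lambda\ge\lambda_0$, all $a,a'\in\mathbb R^\nu$, and all intervals $J$ of length $l$.*

*Proof.* The indicator function of the closed set $\mathbb R^\nu\setminus U$ is majorized by a $\Gamma$-periodic trigonometric polynomial of mean less than $\varepsilon$. Integrate this polynomial along the curve. Each nonconstant term contributes $O(\lambda^{-1/2})$, uniformly in $a,a',J$, by the classical bound $|\int_Je^{i(c'\tau+c\tau^2)}d\tau|\le C|c|^{-1/2}$ with an absolute constant $C$. (This is the method of Weyl and van der Corput; see [6].) □

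We also need the usual freezing of a slow variable.

LEMMA 4.3. *Let $P$ be the orthogonal projection onto a finite-dimensional subspace $Y\subset H$, and let $L:H\to\mathbb R^\nu$ be bounded and linear. Let $G:Y\times\mathbb R^\nu\to\mathbb R$ be smooth and bounded together with each of its derivatives. Put $u(x)=t^2G(Px,Lx/t)$ and $G_x=G(Px,\cdot)$. There is $C$, independent of $t\in(0,1]$ and $x,k\in H$, such that*

$$|u(x)|+\|\nabla u(x)\|\le Ct,\qquad\|\nabla^2u(x)\|\le C,$$

$$\|\nabla^2u(x)-L^*\nabla^2G_x(Lx/t)L\|\le Ct,$$

$$|R_u(x;k)-t^2R_{G_x}(Lx/t;Lk/t)|\le Ct\|k\|^2.$$

*Proof.* The first three estimates follow from the chain rule. Put $y=Px$, $\xi=Lx/t$ and $\xi'=\xi+Lk/t$. The difference in the last estimate equals

$$t^2R_{G(\cdot,\xi')}(y;Pk)+t^2\langle\nabla_yG(y,\xi')-\nabla_yG(y,\xi),Pk\rangle.$$

These terms are $O(t^2\|k\|^2)$ and $O(t\|k\|^2)$, respectively. □

## 5. Epi versus Mosco Convergence – General Case

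THEOREM 5.1. *Let $H$ be an infinite-dimensional separable real Hilbert space. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(r)/r\to\infty$ as $r\downarrow0$. There exist a convex $C^1$ function $f:H\to\mathbb R$ satisfying*

$$\|\nabla f(x)-\nabla f(x')\|\le\|x-x'\|+\omega(\|x-x'\|),\tag{5.1}$$

*a Borel set $N$ which is null on lines, and a sequence $r_n\downarrow0$, such that the following hold at every $x\notin N$.*

(1) *$\Delta_{f,x,t}\xrightarrow{e}q_x=\frac12\langle A_x\cdot,\cdot\rangle$ as $t\to0$, where $A_x$ is bounded and symmetric, and $A_x\ge c(x)I$ for some $c(x)>0$.*

(2) *For every $h\in H$ there are $\varepsilon_j\downarrow0$ and $h_j\rightharpoonup h$ with $\Delta_{f,x,\varepsilon_j}(h_j)\to0$.*

(3) *$\Delta_{f,x,r_n}\xrightarrow{m}q_x$ as $n\to\infty$.*

*In particular, $H\setminus N\subset\mathcal E_f\setminus\mathcal M_f$.*

*Proof.* (a) *Construction.* Fix an orthonormal basis $(e_i)_{i\geq1}$. Choose unit vectors $\ell_n\in\operatorname{span}(e_1,\dots,e_n)$ which form a dense subset $\mathcal L$ of the unit sphere, with each member of $\mathcal L$ occurring infinitely often. Put

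$$\eta_n=2^{-n-3},\qquad c_0=\tfrac12,\qquad c_n=\tfrac12\eta_nc_{n-1}\quad(n\ge1).$$

Then $c_n\le\eta_n$ for $n\ge1$, $\sum_{j>n}\eta_j=\eta_n$, and $\sum_{j>n}c_j\le\frac12c_n$.

Starting from $Y_0=\mathbb Re_1$, we construct spaces $Y_n=Y_{n-1}\oplus E_n$, where $E_n\cong\mathbb R^{m_n}$ is spanned by the next $m_n$ basis vectors. Thus $\ell_n\in Y_{n-1}$. Let $P_n$ be the orthogonal projection onto $Y_n$, let $Q_n=I-P_n$, and write $k^{(n)}$ for the component of $k$ in $E_n$.

We also construct smooth functions $u_n$, depending only on $P_nx$ and bounded together with each of their derivatives, such that

$$f_n=\tfrac12\|\cdot\|^2+u_1+\dots+u_n\quad\text{satisfies}\quad A_n(x):=\nabla^2f_n(x)\ge c_nI.\tag{5.2}$$

Note that $A_n(x)$ leaves $Y_n$ invariant and is the identity on $Y_n^\perp$. We begin with $f_0=\frac12\|\cdot\|^2$ and $r_0=1$.

Suppose stage $n-1$ is complete. The function

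$$\kappa_n(x)=\langle A_{n-1}(x)^{-1}\ell_n,\ell_n\rangle^{-1}$$

is smooth, depends only on $P_{n-1}x$, and takes its values in a compact interval $K_n\subset(0,\infty)$. Lemma 4.1 for $\eta_n,K_n$ provides $m_n,\Gamma_n,U_n$ and $\Phi^n_\kappa$. Let $L_nk=(\langle\ell_n,k\rangle,k^{(n)})$. The Cauchy–Schwarz inequality gives $\kappa_n(x)\langle\ell_n,k\rangle^2\le\langle A_{n-1}(x)P_{n-1}k,P_{n-1}k\rangle$, and hence

$$L_n^*(\kappa_n(x)\oplus I)L_n\le A_{n-1}(x).\tag{5.3}$$

Choose $\alpha_n$ with first coordinate 1 which satisfies the hypothesis of Lemma 4.2 for $\Gamma_n$. This excludes only countably many hyperplanes for the other coordinates. Choose $\lambda_n\ge n$ so that the conclusion of that lemma holds for $U_n$, $\varepsilon=3\eta_n$, $l=1$ and all $\lambda\ge\lambda_n/2$. Let $\chi_n\in C_c^\infty(Y_{n-1})$ satisfy $0\le\chi_n\le1-\eta_n$, with $\chi_n=1-\eta_n$ on the closed ball of radius $n$.

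The function

$$G(y,\xi)=-\chi_n(y)\,\Phi^n_{\kappa_n(y)}(\xi+\lambda_n\|y\|^2\alpha_n)$$

is smooth, compactly supported in $y$, and periodic in $\xi$. So Lemma 4.3 applies with $P_{n-1}$ and $L_n$, and gives a constant $C$. Choose $t_n>0$ such that

$$t_n\le\eta_{n-1}r_{n-1},\qquad Ct_n\le c_n,\qquad Cr\le2^{-n}\omega(r)\quad(0<r\le2t_n).$$

Define

$$p_n(x)=t_n^{-1}L_nx+\lambda_n\|P_{n-1}x\|^2\alpha_n,\qquad u_n(x)=-t_n^2\chi_n(P_{n-1}x)\,\Phi^n_{\kappa_n(x)}(p_n(x)).$$

With the abbreviations $\chi=\chi_n(P_{n-1}x)$ and $\Phi=\Phi^n_{\kappa_n(x)}$, Lemma 4.3 gives $|u_n|+\|\nabla u_n\|\le c_n$ and

$$\|\nabla^2u_n(x)+\chi L_n^*\nabla^2\Phi(p_n(x))L_n\|\le c_n,\tag{5.4}$$

$$|R_{u_n}(x;k)+\chi t_n^2R_\Phi(p_n(x);L_nk/t_n)|\le c_n\|k\|^2.\tag{5.5}$$

By (5.3), (5.4) and Lemma 4.1(1), we have $A_n\ge\eta_nA_{n-1}-c_nI\ge c_nI$. This is (5.2).

Finally, $A_n(\cdot)$ is Lipschitz, so we may choose $0<r_n\le t_n/2$ such that

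$$|R_{f_n}(x;k)-\tfrac12\langle A_n(x)k,k\rangle|\le\eta_n\|k\|^3/r_n\qquad(x,k\in H).\tag{5.6}$$

This completes the induction. The scales satisfy

$$t_{n+1}\le\eta_nr_n\le\tfrac12\eta_nt_n\qquad(n\ge1).\tag{5.7}$$

The series $\sum u_n$ and $\sum\nabla u_n$ converge uniformly, so $f=\lim f_n$ is convex and of class $C^1$. For $r=\|x-x'\|$, Lemma 4.3 and the choice of $t_n$ give

$$\|\nabla u_n(x)-\nabla u_n(x')\|\le C\min(r,2t_n)\le2^{-n}\omega(r).$$

Summation proves (5.1).

(b) *The exceptional set.* Let $N$ be the complement of the Borel set of points $x$ with the following two properties.

- (i) $p_n(x)\in U_n$ for all sufficiently large $n$.
- (ii) For every $\ell\in\mathcal L$ and every integer $i\ge1$, there are infinitely many $n$ such that $\ell_n=\ell$ and the first coordinate of $p_n(x)$ lies in $(-1/i,0)+4\mathbb Z$.

Consider a line $x+\tau v$ with $\|v\|=1$. Along it,

$$p_n(x+\tau v)=a_n+\tau a_n'+\lambda_n\|P_{n-1}v\|^2\tau^2\alpha_n$$

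for some vectors $a_n,a_n'$, and $\|P_{n-1}v\|^2\ge\frac12$ for large $n$. For these $n$, the set of $\tau$ in a given unit interval with $p_n(x+\tau v)\notin U_n$ has measure at most $3\eta_n$. By the Borel–Cantelli lemma, (i) holds for almost all $\tau$.

Now fix $\ell,i,n_1$. Let $B$ be the set of $\tau$ for which the first coordinate of $p_n(x+\tau v)$ avoids $(-1/i,0)+4\mathbb Z$ for all $n\ge n_1$ with $\ell_n=\ell$. Since $\lambda_n\to\infty$, Lemma 4.2 with $\nu=1$ and $\alpha=1$ gives $|B\cap J|\le(1-\frac1{5i})|J|$ for every bounded interval $J$. By Lebesgue's density theorem, $B$ is null. Taking a countable union, we see that (ii) holds for almost all $\tau$. Thus $N$ is null on lines.

For the rest of the proof fix $x\notin N$, and an integer $n_0\ge\max(1,\|x\|)$ with $p_n(x)\in U_n$ for $n>n_0$. We write $A_n,\kappa_n,\Delta_t$ for $A_n(x),\kappa_n(x),\Delta_{f,x,t}$.

(c) *The Hessian and the tails.* For $n>n_0$, (5.4) and Lemma 4.1(2) give $A_n-A_{n-1}=D_n+S_n$, where $D_n$ acts in $E_n$, $\|D_n\|\le\frac12$, and $\|S_n\|\le c_n$. The spaces $E_n$ are mutually orthogonal. Hence the $A_n$ are uniformly bounded and converge strongly to a symmetric operator $A=A_x$.

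Since $A_{n_0}$ is the identity on $Y_{n_0}^\perp$, we have $A_{n_0}+\sum_{n_0<j\le n}D_j\ge c_{n_0}I$. Therefore $A_n\ge\frac12c_{n_0}I$ for $n\geq n_0$. The same bound holds for $A$, and $A_n^{-1}\to A^{-1}$ strongly. Put $q=\frac12\langle A\cdot,\cdot\rangle$.

For $n\ge n_0$ let

$$W_n(k)=R_f(x;k)-R_{f_n}(x;k)=\sum_{j>n}R_{u_j}(x;k).$$

By (5.5) and Lemma 4.1(3),

$$|W_n(k)|\le2\eta_n\|k\|^2\qquad(k\in Y_n).\tag{5.8}$$

We claim that for all $k\in H$,

$$W_n(k)\ge-2\eta_n\|k\|^2-\tfrac12\|Q_nk\|^2-\min(\|k\|,t_{n+1})\,\|Q_nk\|.\tag{5.9}$$

Indeed, $\theta_\eta(\sigma)$ is nondecreasing in $|\sigma|$. So for $j>n$, (5.5) and Lemma 4.1(4) give

$$R_{u_j}(x;k)\ge-2\eta_j\|k\|^2-\tfrac12|k^{(j)}|^2-\tfrac12t_j\theta_{\eta_j}(\|k\|/t_j)\,\|Q_nk\|.$$

The sum $\sum_{j>n}t_j\theta_{\eta_j}(\|k\|/t_j)$ is at most $2t_{n+1}$, by (5.7). It is also at most $2\|k\|$. To see this, let $i$ be the first index with a nonzero term. That term is at most $\|k\|$, and the later terms add up to at most $2t_{i+1}\le\eta_it_i<\|k\|$. This proves (5.9).

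(d) *Proof of (1).* Let $\varepsilon_j\to0$ and $h_j\to h$ in norm. For fixed $n\ge n_0$, (5.6) and (5.9) give

$$\liminf_j\Delta_{\varepsilon_j}(h_j)\ge\tfrac12\langle A_nh,h\rangle-2\eta_n\|h\|^2-\tfrac32\|h\|\,\|Q_nh\|.$$

Letting $n\to\infty$ yields ($\beta$).

By (5.6) and (5.8), $\Delta_t(h)\to q(h)$ for every $h\in\bigcup_nY_n$. For arbitrary $h$, condition ($\alpha$) is therefore satisfied by $h_j=P_{n(j)}h$, where $n(j)\to\infty$ sufficiently slowly.

(e) *Proof of (2).* We may assume $h\ne0$. Put $\ell=Ah/\|Ah\|$. By (ii) there is an increasing sequence of indices $n>n_0$ along which $\ell_n\to\ell$ and the first coordinate of $p_n(x)$ is congruent modulo 4 to some $s_n\in(-1,0)$ with $s_n\to0$. All limits in this step are taken along these indices. By (c),

$$A_{n-1}^{-1}\ell_n\to A^{-1}\ell=\frac h{\|Ah\|},\qquad\kappa_n\to\kappa:=\langle A^{-1}\ell,\ell\rangle^{-1}>0.$$

Write $\sigma_n=\sigma_{\kappa_n}$. Using periodicity, take $\zeta_n\in E_n$ from Lemma 4.1(5) at $p_n(x)$, and set

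$$k_n=(\sigma_n-s_n)\kappa_nA_{n-1}^{-1}\ell_n+\zeta_n\in Y_n.$$

The $\zeta_n$ are orthogonal vectors of length $\frac13$. Hence $k_n\rightharpoonup ah$, where $a=\sigma_\kappa\kappa/\|Ah\|>0$. Moreover,

$$L_nk_n=(\sigma_n-s_n,\zeta_n),\qquad\langle A_{n-1}k_n,k_n\rangle=\kappa_n(\sigma_n-s_n)^2+\tfrac19.$$

We estimate the three parts of $R_f(x;t_nk_n)$. By (5.6) and (5.7),

$$t_n^{-2}R_{f_{n-1}}(x;t_nk_n)\to\tfrac12\big(\kappa\sigma_\kappa^2+\tfrac19\big).$$

By (5.5) and Lemma 4.1(5), since $\chi_n(P_{n-1}x)=1-\eta_n$,

$$\limsup t_n^{-2}R_{u_n}(x;t_nk_n)\le-\tfrac12\big(\kappa\sigma_\kappa^2+\tfrac19\big).$$

By (5.8), $t_n^{-2}W_n(t_nk_n)\to0$. Adding these and using $\Delta_t\ge0$, we obtain $\Delta_{t_n}(k_n)\to0$. Thus $k_n/a\rightharpoonup h$ and $\Delta_{at_n}(k_n/a)=a^{-2}\Delta_{t_n}(k_n)\to0$.

(f) *Proof of (3).* Condition ($\alpha$) follows from (1). Let $h_n\rightharpoonup h$. This sequence is bounded, so (5.6), (5.7) and (5.9) give

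$$\begin{aligned}
\Delta_{r_n}(h_n)&\ge\tfrac12\langle A_nh_n,h_n\rangle-\tfrac12\|Q_nh_n\|^2-o(1)\\
&=\tfrac12\langle A_nP_nh_n,P_nh_n\rangle-o(1)\\
&\ge\langle A_nh,P_nh_n\rangle-\tfrac12\langle A_nh,h\rangle-o(1).
\end{aligned}$$

Since $A_nh\to Ah$ in norm and $P_nh_n\rightharpoonup h$, the last expression tends to $q(h)$. □

*Remarks.* (1) No continuous convex function has properties (1) and (2) at every point, because a Mosco limit exists on a dense set [5]. An exceptional set is therefore necessary.

(2) The constant $c(x)$ cannot be chosen uniformly on any ball. Suppose $A_x\ge cI$ for all $x\notin N$ in an open ball, with $c>0$. By ($\beta$), the second derivative of $f$ along each unit speed segment in the ball is at least $c$ almost everywhere. Since $f$ is convex, $f-\frac c2\|\cdot\|^2$ is then convex on the ball. This contradicts statement (2).

## 6. Smoothness and Duality

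Proposition 3.1 and Theorem 5.1 determine exactly how much smoothness is needed for the two notions to agree almost everywhere.

COROLLARY 6.1. *Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$. On an infinite-dimensional separable Hilbert space the following are equivalent:*

(1) *$\mathcal E_f\setminus\mathcal M_f$ is Gaussian null for every convex $C^1$ function $f$ satisfying (5.1);*

(2) $\sup_{r>0}\omega(r)/r<\infty$.

*Proof.* Under (2) the gradient is Lipschitz, and Proposition 3.1 applies. If (2) fails, concavity gives $\omega(r)/r\to\infty$ as $r\downarrow0$, and Theorem 5.1 applies. □

Mosco second derivatives pass to the Young–Fenchel conjugate, and so give directional derivatives of the resolvent [4]. We now show how completely this fails for epi derivatives. Put $g=f+\frac12\|\cdot\|^2$. Recall that the resolvent $J_f=(\mathrm{id}+\nabla f)^{-1}$ is nonexpansive and equals $\nabla g^*$ [11].

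COROLLARY 6.2. *Let $f$ and $N$ be as in Theorem 5.1. Let $x\notin N$ and $y=x+\nabla f(x)$. Then $x\in\mathcal E_g$, but for every $v\ne0$ the quotient $\Delta_{g^*,y,t}(v)$ has no limit as $t\downarrow0$. Consequently $g^*$ has no second epi derivative at $y$, and $J_f$ has no one-sided directional derivative at $y$ in any nonzero direction, even in the weak topology.*

*Proof.* Write $\Delta_t=\Delta_{f,x,t}$. Since $\Delta_{g,x,t}=\Delta_t+\frac12\|\cdot\|^2$, we have $x\in\mathcal E_g$. The definition of the conjugate gives

$$\Delta_{g^*,y,t}(v)=\max_{k\in H}\big\{\langle v,k\rangle-\Delta_t(k)-\tfrac12\|k\|^2\big\}.\tag{6.1}$$

Put $h=(I+A_x)^{-1}v\neq0$. If $\Delta_t$ is replaced by $q_x$ in (6.1), the maximum is attained at $h$ and equals $\frac12\langle v,h\rangle$.

The maximizers in (6.1) have norm at most $2\|v\|$. Passing to weakly convergent subsequences and using Theorem 5.1(3), we find

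$$\limsup_n\Delta_{g^*,y,r_n}(v)\le\tfrac12\langle v,h\rangle.$$

On the other hand, take $\varepsilon_j$ and $h_j\rightharpoonup h$ from Theorem 5.1(2), and let $M=\sup_j\|h_j-h\|$. By Theorem 5.1(1), there are $h_j'\to h$ with $\Delta_{\varepsilon_j}(h_j')\to q_x(h)$. For $0<\theta<1$ the vectors $k_j=(1-\theta)h_j'+\theta h_j$ converge weakly to $h$ and satisfy

$$\limsup_j\Delta_{\varepsilon_j}(k_j)\le(1-\theta)q_x(h),\qquad\limsup_j\|k_j\|^2\le\|h\|^2+\theta^2M^2.$$

Inserting them in (6.1) gives

$$\liminf_j\Delta_{g^*,y,\varepsilon_j}(v)\ge\tfrac12\langle v,h\rangle+\theta q_x(h)-\tfrac12\theta^2M^2.$$

As $q_x(h)>0$, the right-hand side exceeds $\frac12\langle v,h\rangle$ for small $\theta$. Hence the limit does not exist.

The quotients $\Delta_{g^*,y,t}$ are equi-Lipschitz on bounded sets, so their epi convergence would imply pointwise convergence. Finally,

$$\Delta_{g^*,y,t}(v)=\int_0^1\Big\langle\frac{J_f(y+\tau tv)-J_f(y)}t,\,v\Big\rangle\,d\tau.$$

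By dominated convergence, a weak one-sided derivative of $J_f$ at $y$ in direction $v$ would make this expression converge as $t\downarrow0$. □

*Remark.* For our function, $J_f$ is a nonexpansive homeomorphism of $H$. The points where it has no directional derivative in any nonzero direction form a Gaussian null set. By Corollary 6.2, the image of this set contains almost every point of every line. It was already known that the Lipschitz image of a null set can have a null complement [7]. Here the map is a resolvent, and the null set is its own set of total nondifferentiability.

It remains open whether statement (1) of Theorem 5.1 can hold at every point of $H$ while statement (2) holds almost everywhere.
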